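# ON PREPROCESSING AND THE EXISTENCE OF OPTIMAL SOLUTIONS IN THE CANDECOMP/PARAFAC MODEL

Claude

*Autonomous unpublished manuscript*

A real three-way array need not have a best least squares approximation by the CANDECOMP/PARAFAC (CP) model with $R\ge2$ factors. We ask when preprocessing can repair this. We show that if some linear combination of parallel slices has rank at least $2R-1$, then an optimal CP solution exists after suitable nonsingular transformations of the three modes. No genericity is assumed, and the number $2R-1$ is best possible for every $R$. The customary preprocessing operations are weaker. For $I,J\ge R$ and $K\ge2$, we construct a nonempty open set of $I\times J\times K$ arrays that have no optimal solution after leaving out slices, centering, and then rescaling, provided that at least $R$, $R$, and $2$ dimensions are retained and the ratios of the scaling weights obey a bound fixed in advance. If $R=2$ or $K=2$, no bound on the weights is needed.

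Key words: Candecomp, Parafac, degeneracy, preprocessing, generalized least squares, matrix pencils.

## 1. Introduction

The CP model (Carroll & Chang, 1970; Harshman, 1970) writes a real $I\times J\times K$ array as

$$\underline X=\sum_{r=1}^R a_r\circ b_r\circ c_r+\underline E, \tag{1}$$

where $\circ$ is the outer product. It is fitted by minimizing the sum of squares of $\underline E$. For $R\ge2$ the minimum need not exist. Krijnen, Dijkstra, and Stegeman (2008) proved that every minimizing sequence then becomes "degenerate": the factor magnitudes are unbounded and all three parameter matrices approach rank deficiency.

Existence can be restored by constraining the model, through orthonormality (Krijnen et al., 2008), non-negativity (Lim & Comon, 2009), or bounded coherence (Lim & Comon, 2014). In their closing sentence, Krijnen et al. (2008) suggest altering the data instead, by omitting a slice or by choosing another preprocessing. Such operations are routine (Harshman & Lundy, 1984), but we know of no analysis of their reach. Can preprocessing always produce an optimal solution, or is non-existence sometimes intrinsic to the array?

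Two kinds of intrinsic examples follow from De Silva and Lim (2008). One consists of the limits of rank-$R$ arrays that themselves have larger rank. The other consists of the $2\times2\times2$ arrays of rank 3, for $R=2$. Both classes are invariant under nonsingular transformations of the modes.

The other results known to us concern a fixed least squares criterion. Non-existence has positive volume for $R=2$ (De Silva & Lim, 2008), where Stegeman and Friedland (2017) give a criterion for it. Stegeman (2006, 2013) analyzed generic $I\times J\times2$ arrays, in part under a conjectured second-order condition. On the positive side, Evert and De Lathauwer (2022) guarantee existence in an explicit ball around a rank-$R$ array containing a matrix pencil with $R$ distinct eigenvalues. This is the closest result to ours, and its qualitative form settles the easiest case of Theorem 1. It does not reach arrays in which every $R\times R$ pencil has a repeated eigenvalue, and such arrays occur in arbitrarily large formats.

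In Section 3 we allow all nonsingular transformations of the modes. We prove that these yield an optimal solution whenever some combination of parallel slices has rank at least $2R-1$, and that rank $2R-2$ does not suffice. In Section 4 we consider leaving out slices, centering, and rescaling, with at least $R$, $R$, and $2$ dimensions retained. We show that these all fail on a single open set of arrays, for weights of bounded ratio in general and for arbitrary weights if $R=2$ or $K=2$. Section 5 discusses the results. We begin with notation and some standard facts.

## 2. Notation

All arrays are real, $R\ge2$ is fixed, $\|\cdot\|$ is the Frobenius norm, and $\mathbf I$ is an identity matrix. The frontal slices of $\underline X$ are $X_1,\dots,X_K$. The array $(P,Q,S)\cdot\underline X$ has frontal slices $\sum_l s_{kl}PX_lQ'$. We write $\rho(\underline X)$ for the largest rank of a linear combination of parallel slices, taken over all three directions.

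Let $\mathcal S_R$ be the set of arrays of rank at most $R$. These have slices $AD_kB'$, where $A$ and $B$ have $R$ columns and each $D_k$ is diagonal. An *optimal solution* for $\underline X$ is a point of $\mathcal S_R$ nearest to $\underline X$. It is then also a nearest point of the closure $\overline{\mathcal S}_R$.

We call $\underline X$ *curable* if $(P,Q,S)\cdot\underline X$ has an optimal solution for some nonsingular $P,Q,S$. Equivalently, (1) has a best generalized least squares fit for some positive definite weight matrix of the form $S'S\otimes Q'Q\otimes P'P$.

We use three standard facts (cf. Strassen, 1983; De Silva & Lim, 2008; Evert & De Lathauwer, 2022).

**(F1)** Orthogonal projection in a mode maps $\mathcal S_R$ and $\overline{\mathcal S}_R$ into themselves. Hence every nearest point to $(P,Q,S)\cdot\underline X$ has the form $(P,Q,S)\cdot\underline G$. If $P,Q,S$ have orthonormal columns, then $(P,Q,S)\cdot\underline X$ has an optimal solution if and only if $\underline X$ does.

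**(F2)** Let $\underline T\in\overline{\mathcal S}_R$, let $\tilde T_k$ be the leading $R\times R$ block of $T_k$, and suppose $\tilde T_1$ is nonsingular. Then

$$T_k=\begin{bmatrix}\mathbf I\\ \Lambda\end{bmatrix}\tilde T_k\begin{bmatrix}\mathbf I&\Xi\end{bmatrix},\qquad k=1,\dots,K, \tag{2}$$

where $\Lambda$ and $\Xi$ are determined by $T_1$. Moreover, the matrices $\tilde T_k\tilde T_1^{-1}$ commute and have real eigenvalues. This is immediate for $T_k=AD_kB'$ and passes to limits. An array of the form (2), with $\tilde T_1$ nonsingular, lies in $\mathcal S_R$ exactly when these matrices are simultaneously diagonalizable over the reals. This holds if they commute and some linear combination of them has $R$ distinct real eigenvalues.

**(F3)** An $R\times R\times2$ array with upper triangular slices lies in $\overline{\mathcal S}_R$, as is seen by perturbing the diagonals.

## 3. When Preprocessing Yields an Optimal CP Solution

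Our main result is the following.

**Theorem 1.** *If $\rho(\underline X)\ge 2R-1$, then $\underline X$ is curable.*

A *compression* of $\underline X$ is an $R\times R\times K$ array with slices $Y_k=UX_kV$ and $Y_1=\mathbf I$. Since $U$ and $V$ have rank $R$, nonsingular transformations of the first two modes make $Y_k$ the leading block of $X_k$. The first two lemmas describe compressions that imply curability.

**Lemma 1.** *If $\underline X$ has a compression with diagonal slices, then $\underline X$ is curable.*

Proof: Write $X_k=\begin{bmatrix}Y_k&F_k\\G_k&H_k\end{bmatrix}$. The matrices $\sum Y_kY_k'$ and $\sum Y_k'Y_k$ are nonsingular. By subtracting combinations of the first $R$ rows and columns from the others, we may therefore assume

$$\sum_kG_kY_k'=0,\qquad \sum_kY_k'F_k=0. \tag{3}$$

Multiply all rows and columns after the $R$th by $\varepsilon$, and call the result $\underline Z$. Let $\underline T^0\in\mathcal S_R$ have slices $\operatorname{diag}(Y_k,0)$, and put $\underline E=\underline Z-\underline T^0=O(\varepsilon)$.

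Suppose that $\underline T\in\mathcal S_R$ and $\|\underline Z-\underline T\|\le\|\underline E\|$. Then $\delta=\|\underline T-\underline T^0\|=O(\varepsilon)$. For small $\varepsilon$, (2) holds with $\Lambda$, $\Xi$, and $\tilde T_k-Y_k$ all $O(\delta)$. By (3),

$$\langle\underline E,\underline T-\underline T^0\rangle=\sum_k\Big(\varepsilon\langle G_k,\Lambda\tilde T_k\rangle+\varepsilon\langle F_k,\tilde T_k\Xi\rangle+\varepsilon^2\langle H_k,\Lambda\tilde T_k\Xi\rangle\Big)=O(\varepsilon\delta^2).$$

Hence $\|\underline Z-\underline T\|^2=\|\underline E\|^2+\delta^2(1+O(\varepsilon))$, and $\underline T^0$ is optimal for small $\varepsilon$. □

**Lemma 2.** *Let $\underline X$ have a compression with $Y_2=M$. Then $\underline X$ is curable in either of the following cases.*

*(i) $M$ has $R$ distinct real eigenvalues.*

*(ii) $K\ge3$, and there are nonsingular $R\times R$ matrices $P,Q$ and a number $\kappa$ such that $M+\kappa H$ has $R$ distinct real eigenvalues. Here $H$ is the unique minimizer of $\|P(Y_3-H)Q'\|$ among the matrices commuting with $M$.*

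Proof: Consider (ii), and let $d=\|P(Y_3-H)Q'\|$. Transform the three modes by

$$\operatorname{diag}(P,\varepsilon^2\mathbf I),\qquad\operatorname{diag}(Q,\varepsilon^2\mathbf I),\qquad\operatorname{diag}(1,1,\varepsilon,\varepsilon^2,\dots,\varepsilon^2).$$

Up to $O(\varepsilon^2)$, the resulting array $\underline Z$ has leading blocks $PQ'$, $PMQ'$, $\varepsilon PY_3Q'$ in its first three slices and zeros elsewhere. Replacing $Y_3$ by $H$ in this description gives an array in $\mathcal S_R$, by (F2). So a nearest point $\underline T\in\overline{\mathcal S}_R$ satisfies $\|\underline Z-\underline T\|\le\varepsilon d+O(\varepsilon^2)$.

Along a suitable sequence $\varepsilon\to0$ we therefore have

$$\tilde T_1\to PQ',\qquad \tilde T_2\to PMQ',\qquad \tilde T_3/\varepsilon\to PH_0Q',$$

for some $H_0$ with $\|P(Y_3-H_0)Q'\|\le d$. By (F2), $H_0$ commutes with $M$, so $H_0=H$. Thus $(\tilde T_2+\kappa\tilde T_3/\varepsilon)\tilde T_1^{-1}$ tends to $P(M+\kappa H)P^{-1}$ and eventually has distinct real eigenvalues. By (F2), $\underline T\in\mathcal S_R$.

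Case (i) is the same argument with $\kappa=0$, omitting the third slice if $K=2$. □

The next lemma is the key step. It shows that a repeated eigenvalue of the data can be split in the fitted array by the choice of $P$ and $Q$ alone.

**Lemma 3.** *Let $R=t+m$ with $2\le m\le t$, and let $M=\operatorname{diag}(1,\dots,t,0,\dots,0)$. If $Y_3$ does not commute with $M$, then the condition of Lemma 2(ii) holds.*

Proof: Write $N=Y_3$. Call the first $t$ indices *simple* and the others *null*, and denote the corresponding blocks of a matrix by subscripts $\mathrm s$ and $\mathrm n$. A matrix commutes with $M$ exactly when it is supported on the set $\Omega$ consisting of the diagonal and the null block. It suffices to make the eigenvalues of $H_{\mathrm{nn}}$ real and distinct, for then any small $\kappa\neq0$ will do. The normal equations for $H$ are

$$\big(P'P\,(N-H)\,Q'Q\big)_{ij}=0,\qquad (i,j)\in\Omega. \tag{4}$$

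Choose $(p,q)\notin\Omega$ with $N_{pq}\ne0$. At most one of $p,q$ is null. Renumber the indices so that $p,q$ come first, then the remaining simple indices, and then the remaining null indices.

For unit lower triangular matrices $\Theta,\Phi$, consider the system

$$\big(\Theta(N-H)\Phi'\big)_{ij}=0,\qquad (i,j)\in\Omega. \tag{5}$$

Equation $(i,j)$ contains $H_{ij}$ with coefficient $-1$, and otherwise only unknowns $H_{i'j'}$ with $i'\le i$ and $j'\le j$. So (5) is nonsingular.

The system (5) is a limit of rescaled systems (4). Indeed, let $G_\tau$ be the symmetric matrix with entries $\tau^i\Theta_{ij}$ for $j\le i$. As $\tau\downarrow0$,

$$\operatorname{diag}(\tau^{-i/2})\,G_\tau\operatorname{diag}(\tau^{-i/2})\to\mathbf I,\qquad \operatorname{diag}(\tau^{-i})\,G_\tau\to\Theta .$$

By the first limit we may take $P'P=G_\tau$ for small $\tau$. Define $Q'Q$ from $\Phi$ in the same way. By the second limit, equation $(i,j)$ of (4), divided by $\tau^{i+j}$, tends to that of (5). The solutions therefore converge. Since having distinct real eigenvalues is an open condition, it suffices to find suitable $\Theta$ and $\Phi$.

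Put $\Delta=N-H$, so that $\Delta=N$ off $\Omega$. Let rows $p,q$ of $\Theta$ and $\Phi$ be those of $\mathbf I$. For each remaining simple index $i$, let row $i$ of $\Theta$ be $(e_i+\ell e_p)'$ and row $i$ of $\Phi$ be $(e_i+\ell e_q)'$. These choices determine $\Delta_{\mathrm{ss}}$, and for the remaining simple indices (5) gives

$$\Delta_{ii}=-\ell^2N_{pq}-\ell(N_{pi}+N_{iq}).$$

For large $\ell$ we have $\operatorname{rank}\Delta_{\mathrm{ss}}\ge t-1$. If one of $p,q$ is null, this follows from the principal submatrix on the $t-1$ remaining simple indices. If both are simple, border the principal submatrix on the $t-2$ remaining simple indices by row $p$ and column $q$. Its determinant is a polynomial in $\ell$ with leading term $\pm N_{pq}^{t-1}\ell^{2(t-2)}$.

Fix such an $\ell$. Since $t-1\ge m-1$, there are $m\times t$ matrices $U,V$ with zero first rows such that $U\Delta_{\mathrm{ss}}V'=\operatorname{diag}(0,1,\dots,m-1)$. Set

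$$\Theta_{\mathrm{ns}}=\nu U,\qquad\Phi_{\mathrm{ns}}=\nu V,\qquad\Theta_{\mathrm{nn}}=\Phi_{\mathrm{nn}}=\mathbf I.$$

The zero first rows make this consistent with the earlier choices and with triangularity when $p$ or $q$ is null. Now (5) gives

$$H_{\mathrm{nn}}=\nu^2\operatorname{diag}(0,1,\dots,m-1)+\nu(UN_{\mathrm{sn}}+N_{\mathrm{ns}}V')+N_{\mathrm{nn}},$$

which has distinct real eigenvalues for large $\nu$. □

To construct compressions we need an elementary fact of linear algebra. The pencil constructions based on it are instances of the interlacing theorem of Sá (1979) and Thompson (1979), but a direct argument is short.

**Lemma 4.** *Let $M$ be $n\times n$, let $2t\le n$, and suppose $\operatorname{rank}(M-\lambda\mathbf I)\ge t$ for all real $\lambda$. Then there are vectors $v_1,\dots,v_t$ such that $v_1,Mv_1,\dots,v_t,Mv_t$ are linearly independent.*

Proof: Let $k$ be the largest dimension of a subspace $\mathcal V$ for which $\mathcal W=\mathcal V+M\mathcal V$ has dimension $2\dim\mathcal V$, and suppose $k<t$. The condition on $\mathcal V$ is open. So we may take $\mathcal V$ of dimension $k$ in general position with respect to the finitely many distinct spaces $\operatorname{im}(M-\lambda\mathbf I)$.

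By maximality, $Mv\equiv\lambda(v)v$ modulo $\mathcal W$ for every $v\notin\mathcal W$. Considering $v+w$ shows that $\lambda(v)=\lambda(w)$ when $v,w$ are independent modulo $\mathcal W$. As $\mathcal W$ has codimension at least 2, $\lambda(v)$ is a constant $\lambda$. Hence $\mathcal V+\operatorname{im}(M-\lambda\mathbf I)\subset\mathcal W$. But by general position the left side has dimension at least $\min(n,k+t)>2k$. □

Proof of Theorem 1: Put $n=2R-1$. After permuting and transforming the modes, the leading $n\times n$ block of $X_1$ is $\mathbf I$. Let $\mathcal L$ be the span of the leading $n\times n$ blocks of the frontal slices. All compressions will be taken from these blocks. Define

$$t=\max_{N\in\mathcal L}\ \min_{\lambda\in\mathbb R}\ \operatorname{rank}(N-\lambda\mathbf I).$$

Choose $M\in\mathcal L$ attaining the maximum, shifted by a multiple of $\mathbf I$ so that $\operatorname{rank}M=t$. If $t>0$, we transform the third mode so that $M$ is the block of $X_2$.

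*Case 1: $t\ge R-1$.* By Lemma 4, $\mathbb R^n$ has a basis $v_1,Mv_1,\dots,v_{R-1},Mv_{R-1},v_R$. Let $\mu$ be the coefficient of $v_R$ in $Mv_R$. Put $V=[v_1,\dots,v_R]$, and define $U$ by $Uv_r=e_r$ for $r\le R$ and $UMv_r=(\mu+r)e_r$ for $r<R$. Then $UV=\mathbf I$, and $UMV$ is triangular with diagonal $\mu+1,\dots,\mu+R-1,\mu$. Lemma 2(i) applies.

From now on let $t\le R-2$. Restricted to the left and right null spaces of $M$, the bilinear form $u'v$ has rank at least $n-2t>0$. We claim that for each $N\in\mathcal L$ there is a number $\mu_N$ with

$$u'Nv=\mu_N\,u'v\quad\text{whenever } u'M=0\text{ and }Mv=0. \tag{6}$$

For $\kappa>0$ choose $\lambda_\kappa$ with $\operatorname{rank}(M+\kappa N-\lambda_\kappa\mathbf I)\le t$. Being eigenvalues, the $\lambda_\kappa$ stay bounded as $\kappa\to0$. Any limit $\lambda$ satisfies $\operatorname{rank}(M-\lambda\mathbf I)\le t$, so $\operatorname{rank}(\lambda\mathbf I)\le2t<n$. Thus $\lambda_\kappa\to0$.

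Use row and column bases in which $M=\operatorname{diag}(\mathbf I_t,0)$. The Schur complement of the leading block of $M+\kappa N-\lambda_\kappa\mathbf I$ vanishes, so the lower right block of $\kappa N-\lambda_\kappa\mathbf I$ is $O(\kappa^2+\lambda_\kappa^2)$. Let $(a,b)$ be a limit point of $(\kappa,\lambda_\kappa)/\|(\kappa,\lambda_\kappa)\|$. Then $a\,u'Nv=b\,u'v$ on the two null spaces. Since $u'v$ does not vanish identically there, $a\ne0$. This proves (6).

*Case 2: $2t\le R-1$.* Now $n-2t\ge R$, so there are $U,V$ with $UM=0$, $MV=0$, and $UV=\mathbf I_R$. By (6), all slices of this compression are multiples of $\mathbf I$. Lemma 1 applies.

*Case 3: $R/2\le t\le R-2$.* Put $m=R-t$, so that $2\le m\le t$. Take $v_1,\dots,v_t$ from Lemma 4, and let $\mathcal W$ be the span of these vectors and their images under $M$. As $M$ is injective on the span of the $v_r$, we have $\dim(\mathcal W\cap\ker M)\le t$. So $\ker M$ contains $n-2t=2m-1$ vectors that are independent modulo $\mathcal W$. Let $v_{t+1},\dots,v_R$ be $m$ of them.

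Put $V=[v_1,\dots,v_R]$, and choose $U$ with $Uv_r=e_r$ for $r\le R$ and $UMv_r=re_r$ for $r\le t$. This compression has $Y_2=\operatorname{diag}(1,\dots,t,0,\dots,0)$. Since $Mv_1,\dots,Mv_t$ span $\operatorname{im}M$, the last $m$ rows of $U$ annihilate $M$. By (6), the lower right $m\times m$ block of every $Y_k$ is a multiple of $\mathbf I$.

If all $Y_k$ commute with $Y_2$, they are therefore diagonal, and Lemma 1 applies. Otherwise we may assume that $Y_3$ does not commute with $Y_2$, and Lemmas 3 and 2(ii) apply. □

Theorem 1 confines intrinsic non-existence to arrays of bounded three-way rank, whatever their format.

**Corollary 1.** *Every array of three-way rank greater than $8(R-1)^2$ is curable.*

Proof: Let $\rho=\rho(\underline X)$. Take a combination of frontal slices of maximal rank $r\le\rho$, and transform it to $\operatorname{diag}(\mathbf I_r,0)$. Adding a small multiple of any frontal slice cannot raise its rank. By the Schur complement, the lower right block of every frontal slice is zero. Hence $\underline X$ is supported on $r$ horizontal and $r$ lateral slices, each of rank at most $\rho$, and its three-way rank is at most $2\rho^2$. The hypothesis therefore forces $\rho>2R-2$. □

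For generic arrays, a smaller format suffices.

**Corollary 2.** *If $I>R$, $J\ge R$, and $K\ge2$, then almost every $I\times J\times K$ array is curable.*

Proof: We use the pole placement argument of control theory. Generically, the leading $(R+1)\times R$ blocks of $X_1,X_2$ can be transformed to $\begin{bmatrix}\mathbf I\\0\end{bmatrix}$ and $\begin{bmatrix}M\\g'\end{bmatrix}$. Premultiplication by $[\mathbf I\ \ h]$ gives a compression with $Y_2=M+hg'$. Its characteristic polynomial is

$$\det(\lambda\mathbf I-M)-g'\operatorname{adj}(\lambda\mathbf I-M)h.$$

As $h$ varies, the second term ranges over all polynomials of degree less than $R$ if $M=\operatorname{diag}(1,\dots,R)$ and $g=(1,\dots,1)'$. It therefore does so for almost all $(M,g)$. Choose $h$ to give distinct real roots and apply Lemma 2(i). □

Next, we show that Theorem 1 is sharp. The following optimality conditions come from triangular perturbations, as in the analysis of Stegeman (2013).

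**Lemma 5.** *Let $\underline T$, with slices $AD_kB'$, be an optimal solution for a two-slice array $\underline Z$, and let $\underline E=\underline Z-\underline T$. Then $A'E_kB=0$ for $k=1,2$. If $\operatorname{rank}A<R$, then $E_kB=0$. If $\operatorname{rank}B<R$, then $A'E_k=0$.*

Proof: For any $r,s$ and $x\in\mathbb R^2$, the two matrices $D_k+x_ke_re_s'$ are upper triangular in a suitable ordering of the indices. By (F3), $\underline T+a_r\circ b_s\circ x\in\overline{\mathcal S}_R$ for all $x$. So $\underline E$ is orthogonal to $a_r\circ b_s\circ x$, which gives $A'E_kB=0$.

Suppose $Aw=0$ with $w\neq0$, and fix an index $s$ and a vector $u$. Choose $p$ with $w_p\ne0$, taking $p=s$ if possible. Expressing $a_p$ in the other columns by means of $w$ gives $T_k=\hat A\hat D_kB'$. Here $\hat A$ is $A$ with column $p$ replaced by $u$, and

$$\hat D_k=(\mathbf I-we_p'/w_p)D_k$$

has row $p$ equal to zero. Order the indices with $s$ last, immediately preceded by $p$ if $p\ne s$. Then both matrices $\hat D_k+x_ke_pe_s'$ are upper triangular. Hence $\underline E$ is orthogonal to $u\circ b_s\circ x$ for all $u$, $s$, and $x$, that is, $E_kB=0$. The last assertion follows by symmetry. □

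**Theorem 2.** *The $(2R-2)\times(2R-2)\times2$ array with slices*

$$X_1=\mathbf I,\qquad X_2=\begin{bmatrix}0&\mathbf I_{R-1}\\0&0\end{bmatrix}$$

*has $\rho(\underline X)=2R-2$ and is not curable.*

Proof: The value of $\rho$ is clear. The three-way rank of $\underline X$ exceeds $R$. For $R\ge3$ this holds because $X_1$ has rank $2R-2$, and for $R=2$ it follows from (F2).

Suppose that a nonsingular transform $\underline Z=(P,Q,S)\cdot\underline X$ has an optimal solution $\underline T$, with residual $\underline E\neq0$. Then $\underline T\notin\overline{\mathcal S}_{R-1}$, since otherwise one more factor could remove a nonzero residual element. In particular, every $c_r$ is nonzero. These facts and the conclusions of Lemma 5 persist when $S^{-1}$ is applied to the third mode of $\underline Z$, $\underline T$, and $\underline E$. We use nothing else below, so we may assume $Z_k=PX_kQ'$.

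Suppose first that $A$ and $B$ both have rank $R$. By Lemma 5,

$$A'P(X_2+\lambda\mathbf I)Q'B=A'A\,(D_2+\lambda D_1)\,B'B. \tag{7}$$

As every $c_r$ is nonzero, the smallest singular value of the right side is at least a positive multiple of $\lambda$ as $\lambda\downarrow0$. However,

$$X_2+\lambda\mathbf I+\lambda^2X_2'=\begin{bmatrix}\lambda\mathbf I&\mathbf I\\ \lambda^2\mathbf I&\lambda\mathbf I\end{bmatrix}$$

has rank $R-1$. So the smallest singular value of the left side of (7) is $O(\lambda^2)$, a contradiction.

If $\operatorname{rank}A<R=\operatorname{rank}B$, then $Z_1B=T_1B$ has rank less than $R$, although $Z_1$ is nonsingular. The case $\operatorname{rank}B<R=\operatorname{rank}A$ is symmetric.

Finally, let both ranks be less than $R$. Then $E_kB=0$ and $A'E_k=0$. In orthonormal bases adapted to the column spaces of $A$ and $B$, we have $Z_k=\operatorname{diag}(T_k^\circ,E_k^\circ)$ and $T_k=\operatorname{diag}(T_k^\circ,0)$. Since $Z_1$ is nonsingular, $T_1^\circ$ is square and nonsingular, of order less than $R$. Since $Z_2Z_1^{-1}$ is nilpotent, so is $T_2^\circ(T_1^\circ)^{-1}$. The slices $T_k^\circ$ can therefore be made triangular, and (F3) gives $\underline T\in\overline{\mathcal S}_{R-1}$, a contradiction. □

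For $R\ge3$ these arrays lie at positive distance from $\mathcal S_R$. They thus belong to neither of the two invariant classes mentioned in the Introduction.

## 4. Preprocessing under which No Optimal CP Solution Exists

In practice, one leaves out some slices, possibly centers across the remaining ones, and then rescales. In a single mode this is multiplication by $W\Pi$, where $W$ is diagonal and $\Pi$ belongs to a finite set of matrices.

More generally, let $\mathcal P_1,\mathcal P_2,\mathcal P_3$ be any finite sets of matrices with $I$, $J$, and $K$ columns, and with ranks at least $R$, $R$, and $2$, respectively. We consider the arrays

$$(W_1\Pi_1,W_2\Pi_2,W_3\Pi_3)\cdot\underline X,\qquad \Pi_l\in\mathcal P_l,\quad W_l\text{ nonsingular}. \tag{8}$$

Some rank condition is needed, because an array that has been reduced to a matrix always has an optimal solution. For $R=2$, this is the only reduction that we exclude.

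**Theorem 3.** *Let $I,J\ge R$, $K\ge2$, and $c\ge1$. There is a nonempty open set of arrays $\underline X$ for which no array (8) has an optimal solution, as long as the $W_l$, diagonal or not, have condition numbers at most $c$.*

Proof: Let $\underline G^\delta$ be the $R\times R\times2$ array with slices

$$\mathbf I\quad\text{and}\quad\operatorname{diag}\left(1,\dots,R-2,\begin{bmatrix}0&1\\-\delta&0\end{bmatrix}\right). \tag{9}$$

Then $\underline G^0\in\overline{\mathcal S}_R$ by (F3), while $\underline G^\delta\notin\overline{\mathcal S}_R$ for $\delta>0$ by (F2). The second slice of $\underline G^0$ is nonderogatory, that is, its powers of order $0,\dots,R-1$ are linearly independent.

Choose generic matrices $A_0$, $B_0$, $C_0$ of sizes $I\times R$, $J\times R$, $K\times2$, and put $\underline X^\delta=(A_0,B_0,C_0)\cdot\underline G^\delta$. We may normalize $\|W_l\|=1$, so that the transformations in (8) form a compact family. Each preprocessed version of $\underline X^\delta$ is then $(P,Q,S)\cdot\underline G^\delta$, with $P,Q,S$ in compact sets of matrices of full column rank.

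By (F1), its nearest points in $\overline{\mathcal S}_R$ have the form $(P,Q,S)\cdot\underline G$. Comparison with $\underline G^0$ gives $\|\underline G-\underline G^0\|=O(\delta)$, uniformly over the family. Fix $\delta>0$ so small that $G_1$ is nonsingular and $G_2G_1^{-1}$ is nonderogatory for all such $\underline G$.

Suppose that no neighborhood of $\underline X^\delta$ has the required property. By compactness, there are arrays $\underline Z^n\to\underline Z=(P,Q,S)\cdot\underline G^\delta$ with optimal solutions $\underline T^n\to\underline T$. The limit $\underline T=(P,Q,S)\cdot\underline G$ is a nearest point of $\overline{\mathcal S}_R$ to $\underline Z$. Keep the inner product, but use coordinates in fixed bases extending the columns of $P$, $Q$, and $S$. Then $\underline Z$ and $\underline T$ are supported on the leading $R\times R\times2$ block.

For large $n$, $\underline T^n$ has the form (2), with $\Lambda_n,\Xi_n\to0$. The matrix $M_n=\tilde T_2^n(\tilde T_1^n)^{-1}$ is nonderogatory and diagonalizable over the reals, so its eigenvalues are real and distinct. Every matrix commuting with $M_n$ is a polynomial in $M_n$. Hence, for $k\ge3$,

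$$\tilde T^n_k=p_{kn}(M_n)\,\tilde T_1^n,\qquad\deg p_{kn}<R. \tag{10}$$

The coefficients of $p_{kn}$ tend to zero, because $\tilde T_k^n\to0$ and $\lim M_n$ is nonderogatory.

Hold $\Lambda_n$, $\Xi_n$, and the $p_{kn}$ fixed, and move $(\tilde T_1^n,\tilde T_2^n)$ in the direction of the leading block of $\underline Z-\underline T$. Through (10) and (2), this defines a smooth curve in $\mathcal S_R$ passing through $\underline T^n$. By optimality, its derivative there is orthogonal to $\underline Z^n-\underline T^n$. These derivatives tend to $\underline Z-\underline T$, so $\|\underline Z-\underline T\|^2=0$. This contradicts $\underline G^\delta\notin\overline{\mathcal S}_R$. □

For two factors or two slices, the scaling weights may be arbitrary.

**Theorem 4.** *Let $I,J\ge R$ and $K\ge2$, and suppose that $R=2$ or $K=2$. There is a nonempty open set of arrays $\underline X$ for which no array (8) with diagonal $W_1,W_2,W_3$ has an optimal solution.*

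Compactness is no longer available. Instead, we construct data for which every rescaling is equivalent to a steeply weighted version of nearly the same array. Fix an $I\times J\times K$ array $\underline Y$ with the following two properties.

(a) All $R\times R$ minors of its three matrix unfoldings are nonzero.

(b) Its leading $R\times R$ blocks are such that $\tilde Y_1$ is nonsingular and $\tilde Y_2\tilde Y_1^{-1}$ has a nonreal eigenvalue. Adding 3 to $y_{RR2}$ makes the eigenvalues real and distinct.

The array (9) with $\delta=1$, padded with zeros, satisfies (b). A small generic perturbation of it satisfies both.

Consider a sequence of arrays $\underline Z$ of fixed size, at least $R\times R\times2$ and at most $I\times J\times K$. We call the sequence *graded* if

$$z_{ijk}=\alpha_i\beta_j\gamma_k\,\big(y_{ijk}+o(1)\big),$$

where the weights are positive and all ratios $\alpha_{i+1}/\alpha_i$, $\beta_{j+1}/\beta_j$, $\gamma_{k+1}/\gamma_k$ tend to zero. The sequence index is suppressed.

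**Lemma 6.** *If $R=2$ or $K=2$, then the terms of a graded sequence cannot all have an optimal solution.*

Proof: We pass to subsequences whenever convenient. Call a mode *oversized* if it is larger than in the format $R\times R\times2$. The third mode can be oversized only if $R=2$.

Let $s_1=\alpha_R\omega$, where $\omega$ is the $R$th largest of the products $\beta_j\gamma_k$. Define $s_2$, and for $R=2$ also $s_3$, in the same way for the other modes. The number $s_0=\alpha_R\beta_R\gamma_2$ is $o(s_l)$ for each of these. For instance, $s_1\ge\alpha_R\beta_R\gamma_1$. We state the first two steps for mode 1; they hold in every mode for which $s_l$ is defined.

*Step 1.* Let $H$ consist of the $R$ columns of the first unfolding with the largest weights $\beta_j\gamma_k$. By (a), the smallest singular value of its top $R\times R$ block is at least a positive multiple of $s_1$. Also by (a), its lower rows equal $\Lambda$ times its top rows, where $\Lambda_{ir}=O(\alpha_i/\alpha_r)=o(1)$ for $r\le R<i$.

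In the whole unfolding, subtract $\Lambda$ times the top rows from the lower rows. The remaining lower entries are $O(\alpha_{R+1}\omega)$. Thus the column space $\mathcal U$ of $H$ satisfies

$$\|\underline Z-\pi_{\mathcal U}\underline Z\|=o(s_1), \tag{11}$$

where $\pi_{\mathcal U}$ is orthogonal projection onto $\mathcal U$ in the first mode.

*Step 2.* Let $\mathcal U$ be any sequence of $R$-dimensional subspaces satisfying (11). Then $\|H-\pi_{\mathcal U}H\|$ is negligible relative to the smallest singular value of $H$. So $\mathcal U$, like the column space of $H$, tends to the span of $e_1,\dots,e_R$.

Write $\mathcal U$ as the row space of a matrix $[\mathbf I\ \ o(1)]$, and orthonormalize from the last row upward. This gives $L=[\mathbf I\ \ 0]+o(1)$ with $L_{ri}=0$ for $i<r$. The elements of $(L,\mathbf I,\mathbf I)\cdot\underline Z$ are

$$\alpha_r\beta_j\gamma_k\sum_{i\ge r}L_{ri}\frac{\alpha_i}{\alpha_r}\big(y_{ijk}+o(1)\big)=\alpha_r\beta_j\gamma_k\big(y_{rjk}+o(1)\big).$$

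Hence, in these orthonormal coordinates, the projected sequence is again graded, and its first mode has size $R$.

*Step 3.* Apply Steps 1 and 2 to each oversized mode in turn. This does not increase any $s_l$, and it ends with a graded sequence of size $R\times R\times2$. By (b), adding $3s_0$ to the last element eventually gives an array in $\mathcal S_R$. Consequently,

$$\operatorname{dist}(\underline Z,\mathcal S_R)\le3s_0+\sum_{l\text{ oversized}}o(s_l). \tag{12}$$

*Step 4.* Suppose the lemma is false. Take a counterexample with as few oversized modes as possible, and let $\underline T$ denote the optimal solutions.

If some mode is oversized, choose an oversized mode with the largest $s_l$, say the first. By (12), $\|\underline Z-\underline T\|=o(s_1)$. Any $R$-dimensional space $\mathcal U$ containing the columns of $A$ then satisfies (11). By the Pythagorean theorem, $\underline T$ is also optimal for $\pi_{\mathcal U}\underline Z$. Step 2 and (F1) give a counterexample with fewer oversized modes, which is impossible.

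So the size is $R\times R\times2$, and $\|\underline Z-\underline T\|\le3s_0$. By Step 1, this is eventually less than the $R$th singular values of the first two unfoldings of $\underline Z$. Hence $A$ and $B$ are nonsingular, and Lemma 5 gives $\underline Z=\underline T$. By (F2), this contradicts the nonreal eigenvalue in (b). □

Proof of Theorem 4: We need a bound that is uniform over all diagonal weights, in the spirit of Stewart (1989). Choose a generic nonsingular $I\times I$ matrix $V_1$. For every $\Pi\in\mathcal P_1$, any $i$ linearly independent rows of $F=\Pi V_1$ then have a nonzero minor in the first $i$ columns. So there is a constant $c_0$ such that

$$|\det F[\sigma;1,\dots,i-1,j]|\le c_0\,|\det F[\sigma;1,\dots,i]| \tag{13}$$

for all sets $\sigma$ of $i$ rows and all $j>i$. For dependent rows, both sides vanish.

For nonsingular diagonal $W$, write $WF=U\Psi$. Here $U$ has $\operatorname{rank}\Pi$ orthonormal columns, and $\Psi$ is upper trapezoidal with positive diagonal. By (13) and the Cauchy–Binet formula, the Gram determinant of columns $1,\dots,i-1,j$ of $WF$ is at most $c_0^2$ times that of columns $1,\dots,i$. Dividing by the Gram determinant of the first $i-1$ columns gives

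$$\sum_{l\ge i}\psi_{lj}^2\le c_0^2\,\psi_{ii}^2,\qquad j>i.$$

In particular, $|\psi_{ij}|\le c_0\psi_{ii}$ and $\psi_{i+1,i+1}\le c_0\psi_{ii}$. Let $\Delta_h=\operatorname{diag}(h,h^2,\dots)$ and $\alpha_i=\psi_{ii}h^i$. As $h\downarrow0$ we obtain, uniformly in $W$,

$$W\Pi V_1\Delta_h=U\operatorname{diag}(\alpha)\big([\mathbf I\ \ 0]+O(h)\big),\qquad\alpha_{i+1}/\alpha_i\le c_0h. \tag{14}$$

Choose $V_2,V_3$ likewise, and consider the nonempty open sets

$$\mathcal O_h=\big\{(V_1\Delta_h,V_2\Delta_h,V_3\Delta_h)\cdot\underline Y^*:\ \|\underline Y^*-\underline Y\|<h\big\}.$$

Suppose that every $\mathcal O_h$ contains an array for which some version (8) with diagonal weights has an optimal solution. Let $h\to0$ along a sequence on which $\Pi_1,\Pi_2,\Pi_3$ are constant. By (F1), the orthonormal factors $U$ in (14) may be dropped. What remains is a graded sequence whose terms all have an optimal solution, contrary to Lemma 6. □

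## 5. Conclusions and Discussion

Whether preprocessing can produce an optimal CP solution depends on which transformations are admitted. With arbitrary nonsingular transformations, it succeeds for every array with $\rho(\underline X)\ge2R-1$, and this threshold is exact. In particular, only arrays of three-way rank at most $8(R-1)^2$ can lack an optimal solution under every such transformation.

The customary operations can fail in a way that is stable under perturbation of the data. On the open sets of Theorems 3 and 4, the results of Krijnen et al. (2008) apply to every preprocessed version covered by these theorems, so that every minimizing sequence degenerates. Yet for $I>R$, almost all arrays in these sets are curable by Corollary 2. For the arrays of Theorem 4, a nonsingular cure must therefore mix slices.

Theorem 1 is an existence result and not a practical recommendation. Its transformations concentrate the criterion on a small part of the data. Theorem 3 and Corollary 2 show that ill-conditioning cannot always be avoided, since no bound depending only on the format and on $R$ holds for the condition numbers of a cure. Also, the existence of an optimal solution does not imply that its factors are unique or that a given algorithm will find it.

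One case is left open. For $R\ge3$ and $K\ge3$, we have proved failure on an open set only for weights of bounded ratio. We do not know whether unrestricted diagonal weights can fail on an open set in that case.
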